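# Which Rules Guarantee Stable Nominations? A Characterization of Regular Monotone Rules in Egoistic Election Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In an egoistic election game, each of $m$ groups nominates a candidate, and a winning-probability (WP) function selects one nominee. We characterize the monotone WP functions that guarantee a pure-strategy Nash equilibrium (PSNE). We assume that utilities are nonnegative and that the function is *regular*: the probability given to each rank depends continuously on the nominees' sorted social utilities, with ties broken by index. For every $m\ge3$, exactly $m$ such functions guarantee a PSNE, namely the uniform lotteries over the $k$ best nominees. For $m=2$, they are hardmax and the positive continuous functions that satisfy an explicit four-point inequality. In particular, a two-group rule proportional to a positive, continuous, strictly increasing weight guarantees a PSNE if and only if improving a nominee never lowers social welfare. For softmax, this gives a sharp threshold of $1.278\ldots$ on the normalized inverse temperature. Finally, each of the $m$ lotteries has worst-case price of anarchy exactly $m$. Another cross-monotone, order-preserving rule achieves at most $m/2+\sqrt m$ on the games that have a PSNE.

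## 1. Introduction

### 1.1. Background and Motivation

A group choosing a nominee faces a trade-off. A candidate who serves the whole organization is more likely to win, while a partisan candidate is worth more to the group after winning. Lin, Lu and Chen [8] modeled this trade-off for two parties. They assumed *egoism*: every group prefers each of its own candidates to all other candidates. They proved that the linear and softmax WP functions then guarantee a PSNE, and that the natural (Bradley–Terry) function does not.

Lin, Lu, Chen and Hung [9] extended the model to $m$ groups. They showed that hardmax guarantees a PSNE, and gave three-group counterexamples for softmax and the natural function. They also proved that deciding existence is NP-complete when the WP function is part of the input. For cross-monotone, order-preserving WP functions, they bounded the price of anarchy (PoA) by $m$.

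These results suggest that competition among three or more groups is less stable than competition between two. However, the counterexamples concern particular functions, and a better one might remove the instability. Nor do the results explain why two similar rules behave differently for two groups. We therefore ask which WP functions guarantee a PSNE, and we call such functions *stable*.

### 1.2. Our Contributions

We consider nonnegative utilities and monotone, regular WP functions (Definition 1). This class contains the four rules named above. It allows jumps when one nominee overtakes another, and it requires neither differentiability nor cross-monotonicity. We address three questions.

1. Which WP functions are stable for three or more groups?
2. Which are stable for two groups?
3. Is the PoA bound $m$ tight for every cross-monotone, order-preserving WP function? This was left open in [9].

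**Our answers.**

1. For each $m\ge3$, the stable functions are exactly the *top-$k$ lotteries*, $1\le k\le m$ (Theorem 1). Such a rule shortlists the $k$ nominees of highest social utility and draws one uniformly. Thus merit may decide who is shortlisted, but it cannot affect the odds within the shortlist.
2. For $m=2$, the stable functions are hardmax and the positive continuous functions satisfying condition (C) of Sect. 4 (Theorem 2). For rules proportional to a positive, continuous, strictly increasing weight, (C) says that social welfare is monotone in both nominees' social utilities (Corollary 1). Softmax with weights $e^{\lambda u/\beta}$ is stable exactly when $\lambda\le1.278\ldots$. The case $\lambda=1$ is the one in [8].
3. The bound is tight for every stable function with $m\ge3$. It is not tight in general once $m\ge5$ (Theorem 3).

For every $m$, instability is always witnessed by a game in which only two groups have a choice, each between two candidates.

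### 1.3. Related Work

**On election games.** The closest works are [8, 9]. Proposition 1 extends the hardmax construction of [9]. The existence proof of [8] first treats two candidates per party, and then examines an extreme candidate on a best-response cycle. Our two-group proof starts in the same way. For a general stable rule, the property available on $2\times2$ games is weaker, and we compensate by deforming the cycle. A variant with continuous policies and a linear WP function is studied in [10].

**On strategic nomination.** Nomination games in which parties care only about winning have been studied in a spatial model [5], under plurality [2], and under many other voting rules [1]. These works address existence and complexity for given rules.

**On characterizing equilibrium existence.** Harks and Klimm [4] characterized the continuous cost functions that guarantee a PSNE in weighted congestion games. Their answer also differs between two and three players. Gopalakrishnan, Marden and Wierman [3] gave a characterization for cost-sharing rules. We ask the corresponding question for elections. Our reduction to $2\times2$ games resembles Shapley's theorem that a matrix has a saddle point if all its $2\times2$ submatrices do [11]. Our games are not zero-sum, and our argument uses $2\times2$ games that are not subgames of the given game.

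### 1.4. Discussion of Our Work and the Organization

**Discussion.** The model was motivated in part by Duverger's law [6], which links plurality voting to two-party systems. Our results identify a precise sense in which two is special. Among regular monotone rules, odds that respond gradually to merit are compatible with stability only for two groups. Even a third group that never wins is enough to rule them out (Lemma 5). Consequently, a softmax runoff between the two best nominees does not restore stability.

**Organization.** Sect. 2 gives the model. Sect. 3 treats three or more groups, Sect. 4 treats two groups, and Sect. 5 bounds the PoA. Sect. 6 concludes.

## 2. Preliminaries

There are $m\ge2$ groups, each with a finite nonempty set of candidates. If candidate $c$ wins, group $i$ receives utility $u_i(c)\ge0$. The *social utility* $u(c)=\sum_i u_i(c)$ is at most a fixed bound $\beta$.

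Every game in this paper is *egoistic*: $u_i(c)>u_i(c')$ whenever $c$ belongs to group $i$ and $c'$ does not. Social utilities therefore lie in $I=(0,\beta]$. A candidate is *selfish* if its entire social utility goes to its own group. In [9] every group has at least two candidates; our constructions meet this requirement after duplicating candidates.

A profile $\mathbf s=(s_1,\dots,s_m)$ lists one nominee per group. A WP function maps the nominees' social utilities to winning probabilities $p_i(\mathbf s)$. Payoffs and social welfare are
$$
r_i(\mathbf s)=\sum_j p_j(\mathbf s)\,u_i(s_j),\qquad SW(\mathbf s)=\sum_i r_i(\mathbf s)=\sum_j p_j(\mathbf s)\,u(s_j).
$$
A PSNE is a profile at which no group gains by changing its nominee. If a game has a PSNE, its PoA [7] is the largest welfare of a profile divided by the smallest welfare of a PSNE.

Let $K=\{\mathbf v\in I^m:v_1\ge\dots\ge v_m\}$. We rank nominees by decreasing social utility, breaking ties in favor of the smaller group index.

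**Definition 1 (Regular and monotone).** A WP function is *regular* if there is a continuous map $\pi$ from $K$ to the probability simplex such that the nominee of rank $j$ wins with probability $\pi_j(\mathbf v)$, where $\mathbf v$ is the sorted vector of the nominees' social utilities. It is *monotone* if each group's winning probability is nondecreasing in its own nominee's social utility.

All WP functions in Sects. 3–5 are regular and monotone. For such a function, $\pi_j$ is nondecreasing in $v_j$ on $K$. This is immediate away from ties, and it extends to ties by continuity.

The *top-$k$ lottery* has the constant map $\pi=\mathbf e_k:=(1/k,\dots,1/k,0,\dots,0)$. Hardmax is the case $k=1$. The softmax and natural functions have $\pi_j$ proportional to $e^{v_j/\beta}$ and to $v_j$, respectively.

In a *$2\times2$ game*, two groups $A$ and $B$ have candidates $A_1,A_2$ and $B_1,B_2$, and every other group has one candidate. We say that $A$ *matches* if it strictly prefers $A_j$ against $B_j$ for both $j$. It *mismatches* if it strictly prefers $A_{3-j}$ against $B_j$ for both $j$. The same terms apply to $B$. If one group matches and the other mismatches, there is no PSNE.

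**Definition 2 (Stability).** A WP function is *stable* if every game has a PSNE under it. It is *$2\times2$-stable* if every $2\times2$ game has one.

## 3. Three or More Groups

**Theorem 1.** *Let $m\ge3$. For a regular monotone WP function, the following are equivalent: (a) it is stable; (b) it is $2\times2$-stable; (c) it is a top-$k$ lottery for some $k\in\{1,\dots,m\}$.*

We first prove that (c) implies (a).

**Proposition 1.** *For every $m\ge2$, every top-$k$ lottery is stable.*

*Proof.* Choose in each group a candidate of largest social utility, called its champion. Let $S$ consist of the $k$ groups with the highest-ranked champions. The groups outside $S$ nominate their champions. Call a candidate of a group $i\in S$ *qualified* if it outranks all these outside nominees. The champion of $i$ is qualified. Let each $i\in S$ nominate a qualified candidate maximizing $u_i$.

The shortlist consists of the nominees of $S$. No outside group can change it. A group in $S$ cannot gain from another qualified candidate. If it switches to an unqualified one, an outside nominee takes its place, which is worse for it by egoism. ∎

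In Sects. 3.1 and 3.2, fix a $2\times2$-stable WP function. We first determine it at profiles where all social utilities are equal, and then extend outward.

### 3.1. Behavior at Ties

This subsection applies to every $m\ge2$. The first lemma uses the overbidding cycle familiar from all-pay auctions.

**Lemma 1.** *If $\mathbf v\in K$ and $v_j=v_{j+1}$, then $\pi_{j+1}(\mathbf v)\in\{0,\pi_j(\mathbf v)\}$.*

*Proof.* The conclusion is preserved under limits. We may therefore assume that $t=v_j=v_{j+1}$ is less than $\beta$ and differs from all other coordinates. Put $P=\pi_j(\mathbf v)$ and $Q=\pi_{j+1}(\mathbf v)$. Monotonicity, applied as one nominee overtakes the other, gives $P\ge Q$. Suppose that $P>Q>0$.

Give $m-2$ groups selfish candidates whose social utilities are the other coordinates of $\mathbf v$. Give $A_1,B_1,A_2,B_2$ the social utilities $t,\ t+\xi,\ t+2\xi,\ t+3\xi$. Candidates $A_1,B_1$ give their own group $t$, and $A_2,B_2$ give their own group $t-\eta$. Each of the four gives the remainder to the other group of the pair.

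For small $\eta>0$ and still smaller $\xi>0$, the game is egoistic. As $\xi\to0$, the payoffs $(r_A,r_B)$ tend to

| | $B_1$ | $B_2$ |
|---|---|---|
| $A_1$ | $Qt,\ \ Pt$ | $Qt+P\eta,\ \ P(t-\eta)$ |
| $A_2$ | $P(t-\eta),\ \ Qt+P\eta$ | $Q(t-\eta)+P\eta,\ \ P(t-\eta)+Q\eta$ |

For small $\eta$, group $A$ mismatches and $B$ matches, a contradiction. ∎

By Lemma 1, $\pi(t,\dots,t)=\mathbf e_k$ for some $k$. By continuity, $k$ does not depend on $t$. We fix this $k$. For a compact interval $J\subseteq I$, write $K_J=K\cap J^m$. Call $J$ *good* if $\pi_1,\dots,\pi_k$ are positive on $K_J$.

**Lemma 2.** *Let $J$ be good and $\mathbf v\in K_J$. Then $\pi_j(\mathbf v)=0$ for $j>k$. Also, $\pi_i(\mathbf v)=\pi_j(\mathbf v)$ whenever $i,j\le k$ and $v_i=v_j$.*

*Proof.* The second assertion follows from Lemma 1. For the first, let $k<m$. On the convex set $\{\mathbf v\in K_J:v_k=v_{k+1}\}$, the continuous ratio $\pi_{k+1}/\pi_k$ takes values in $\{0,1\}$. It vanishes at constant vectors, so it vanishes on the whole set.

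Raising $v_{k+1}$ to $v_k$ cannot decrease $\pi_{k+1}$. Hence $\pi_{k+1}=0$ on $K_J$. Inductively, if $\pi_j=0$ on $K_J$, then Lemma 1 and the same monotonicity give $\pi_{j+1}=0$ on $K_J$. ∎

### 3.2. Equal Odds on the Shortlist

**Lemma 3.** *Fix the social utilities of the nominees of all groups except $A$ and $B$, and let $t_1,t_2\in I$. Suppose that some third group $C$ has a social utility strictly above $t_1$, $t_2$ and all the other fixed values. Suppose also that, when $A$ has social utility $t_i$ and $B$ has $t_j$, they win with positive probabilities $P_{ij}$ and $P_{ji}$, respectively. Then $P_{11}=P_{12}$ and $P_{21}=P_{22}$.*

*Proof.* We may prescribe arbitrary real egoistic utilities for the groups other than $C$. To realize them, add constants to make them nonnegative and multiply them by a small positive number. These operations preserve preferences. Then give the rest of every candidate's social utility to $C$. For a small enough multiplier, $C$'s utilities are nonnegative. They are also egoistic, since $C$'s candidate has strictly the largest social utility.

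Suppose that the conclusion fails. We show that $A$ can be given utilities under which it matches, and others under which it mismatches. By symmetry the same holds for $B$, which yields a game without a PSNE.

Put $\Delta=P_{11}P_{22}-P_{12}P_{21}$. Exchanging the labels $1$ and $2$ preserves $\Delta$. So we may assume that $P_{11}-P_{12}$ is nonzero, and that it has the sign of $\Delta$ if $\Delta\ne0$. Set
$$
u_A(A_1)=P_{22},\qquad u_A(A_2)=P_{12}+\eta,\qquad u_A(B_1)=c,
$$
and give $A$ utility zero from all other candidates. This is egoistic when $c<\min\{P_{22},P_{12}\}$ and $|\eta|$ is small enough. The gains from replacing $A_1$ by $A_2$, against $B_1$ and $B_2$ respectively, are
$$
D_1=-\Delta-c\,(P_{11}-P_{12})+\eta P_{21},\qquad D_2=\eta P_{22}.
$$
At $\eta=0$, we can give $D_1$ either strict sign. If $\Delta=0$, use a small $c$ of either sign. Otherwise, use $c=0$ or a sufficiently negative $c$. A small $\eta$ then gives $D_2$ the opposite sign. Thus $A$ can be made to match or to mismatch. ∎

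**Lemma 4.** *If $k\ge3$ and $J$ is good, then $\pi=\mathbf e_k$ on $K_J$.*

*Proof.* Fix $\mathbf v\in K_J$. By Lemma 2 we may assume $v_1>v_k$. Give group 1 social utility $v_1$, and give each group $j>k$ social utility $v_j$. Let groups $2,\dots,k$ have social utilities $\mathbf y=(y_2,\dots,y_k)\in[v_k,v_1]^{k-1}$.

Groups $1,\dots,k$ occupy the first $k$ ranks. By Lemma 2, tie-breaking among them does not affect their winning probabilities $F_i(\mathbf y)$. Hence these functions are continuous, and exchanging $y_i$ with $y_j$ exchanges $F_i$ with $F_j$.

Suppose that all coordinates of $\mathbf y$ are less than $v_1$. For distinct $i,j\in\{2,\dots,k\}$, Lemma 3 with $C=1$ shows that $F_i$ is unchanged when $y_j$ is replaced by $y_i$. Therefore
$$
F_i(\mathbf y)=F_i(y_i,\dots,y_i)=:g(y_i)\qquad(2\le i\le k).
$$
The function $g$ does not depend on $i$, by Lemma 2. Continuity extends this identity to the closed cube.

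Lemma 2 gives $g(v_1)=1/k$. Now take $\mathbf y=(v_1,\dots,v_1,t)$. Since $k\ge3$, group 2 has social utility $v_1$ and wins with probability $1/k$. Groups $1,\dots,k-1$ are tied, so each of them wins with probability $1/k$. Thus $g(t)=1/k$ for every $t$, and $\pi(\mathbf v)=\mathbf e_k$. ∎

When $k=2$, a third group has no chance of winning. It still matters because it can receive part of a finalist's social utility.

**Lemma 5.** *If $m\ge3$, $k=2$ and $J$ is good, then $\pi=\mathbf e_2$ on $K_J$.*

*Proof.* Suppose that $\pi(\mathbf v)\ne\mathbf e_2$ for some $\mathbf v\in K_J$. Give groups $3,\dots,m$ selfish candidates of social utilities $v_3,\dots,v_m$, and put $\rho=v_3$. Let $A$ and $B$ be groups 1 and 2.

For their social utilities $x,y\in[v_2,v_1]$, let $f(x,y)$ be $A$'s winning probability. By Lemma 2, $B$ wins with probability $1-f(x,y)=f(y,x)$, and $f$ is continuous. By monotonicity, $f(x,y)\ge1/2$ for $x\ge y$. Hence $f(v_1,v_2)>1/2$.

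Take a grid $v_2=t_0<\dots<t_N=v_1$ of spacing $h$. Choose $i>j$ with $f(t_i,t_j)>1/2$ and $i-j$ minimal. Put $(x_1,x_2)=(t_{i-1},t_i)$ and $(y_1,y_2)=(t_j,t_{j+1})$. Then
$$
f(x_1,y_1)=f(x_2,y_2)=\tfrac12,\qquad f(x_2,y_1)=\tfrac12+\mu,\qquad f(x_1,y_2)=\tfrac12-\nu,
$$
where $\mu>0$. Here $\nu=\mu$ if $i=j+1$, and $\nu=0$ otherwise. By uniform continuity, we can take $h$ so small that $h<\rho/2$ and $\mu<\rho/(4\beta)$.

Since $1/(1+2\mu)<1-2\mu+4\mu^2$, there are $\theta,\theta'$ with
$$
1-2\mu<\theta'<\frac1{1+2\mu}<\theta<1-2\mu+\frac{\mu\rho}{x_1}.
$$
Both lie in $(1/2,1)$, because $\rho\le x_1\le\beta$. Put $b=y_1-\rho/2>0$ and use the following candidates, which give zero to any further groups.

| | $u_A$ | $u_B$ | $u_3$ | $u$ |
|---|---|---|---|---|
| $A_1$ | $x_1$ | $0$ | $0$ | $x_1$ |
| $A_2$ | $\theta x_1$ | $0$ | $h+(1-\theta)x_1$ | $x_2$ |
| $B_1$ | $0$ | $b$ | $\rho/2$ | $y_1$ |
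| $B_2$ | $\rho/2$ | $\theta'b$ | $h+(1-\theta')b$ | $y_2$ |

The game is egoistic, since $\theta x_1>\rho/2$ and $h+2\mu\beta<\rho$. Against $B_1$ and $B_2$, the gains of $A$ from switching to $A_2$ are
$$
\tfrac{x_1}{2}\big(\theta(1+2\mu)-1\big)>0,\qquad \tfrac{x_1}{2}\big(\theta-1+\nu(2-\rho/x_1)\big)<0.
$$
Against $A_1$ and $A_2$, the gains of $B$ from switching to $B_2$ are
$$
\tfrac b2\big(\theta'(1+2\nu)-1\big)<0,\qquad \tfrac b2\big(\theta'-1+2\mu\big)>0.
$$
So $A$ mismatches and $B$ matches, a contradiction. ∎

*Proof of Theorem 1.* It remains to prove that (b) implies (c). Let $T$ be the set of $t\in I$ for which $[t,\beta]$ is good. It contains $\beta$, and it is open in $I$ by continuity and compactness. By Lemma 2 for $k=1$, Lemma 5 for $k=2$, and Lemma 4 for $k\ge3$, we have $\pi=\mathbf e_k$ on $K_{[t,\beta]}$ for every $t\in T$. By continuity, $T$ is therefore also closed in $I$. Hence $T=I$ and $\pi=\mathbf e_k$ everywhere. ∎

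## 4. Two Groups

Let $m=2$. Write $p(x,y)$ for $A$'s winning probability when the nominees of $A$ and $B$ have social utilities $x$ and $y$, and put $q=1-p$. Thus $p$ is nondecreasing in $x$ and nonincreasing in $y$. If $p$ is continuous, regularity gives $q(x,y)=p(y,x)$.

Suppose that $0<p<1$. For $x_1<x_2$ and $y_1<y_2$ in $I$, write $p_{ij}=p(x_i,y_j)$ and $q_{ij}=1-p_{ij}$. The relative gains in winning probability from the stronger nominee are
$$
\alpha_j=\frac{p_{2j}}{p_{1j}}-1\ge0,\qquad \gamma_i=\frac{q_{i2}}{q_{i1}}-1\ge0.
$$
For $z\ge z_0:=\max\{x_2,y_2\}$, define
$$
\varepsilon(z)=\gamma_2(z-x_2),\qquad \delta(z)=\alpha_1\big(z+\varepsilon(z)-y_1\big).
$$
Both are nonnegative, nondecreasing affine functions. Call $z\ge z_0$ *admissible* if $z+\delta(z)+\varepsilon(z)<x_1+y_1$. The admissible values form a half-open interval starting at $z_0$, possibly empty. Our condition is
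$$
\alpha_2(z-y_2)\le\delta(z)\quad\text{for all }x_1<x_2,\ y_1<y_2\text{ in }I\text{ and all admissible }z. \tag{C}
$$
Both sides are affine in $z$, so for each quadruple only the endpoints of this interval need to be checked.

**Theorem 2.** *Let $m=2$. For a regular monotone WP function $p$, the following are equivalent: (a) it is stable; (b) it is $2\times2$-stable; (c) either it is hardmax, or it is continuous, satisfies $0<p<1$, and satisfies (C).*

Describe a candidate by its social utility and its *own utility*, the utility it gives its own group. We write $(x,a)$ for candidates of $A$ and $(y,b)$ for candidates of $B$. A collection of candidates forms a game exactly when
$$
a\le x,\qquad b\le y,\qquad a+b>\max\{x,y\} \tag{1}
$$
for every opposing pair. The payoffs are
$$
r_A=(y-b)+p(x,y)(a+b-y),\qquad r_B=(x-a)+q(x,y)(a+b-x). \tag{2}
$$
Their sum is the social welfare $W(x,y)=p(x,y)\,x+q(x,y)\,y$.

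### 4.1. Necessity

**Lemma 6.** *A $2\times2$-stable function is either hardmax or continuous with $0<p<1$.*

*Proof.* Let $k$ be as in Sect. 3.1. If $k=1$, then $\pi_2$ vanishes at ties and hence everywhere, by monotonicity. This is hardmax. If $k=2$, then $p$ is continuous and $p(t,t)=1/2$.

In the latter case, suppose that $p(x,y)=1$ somewhere. Among pairs with $y\le t\le x_2\le x$ and $p(x_2,t)=1$, choose one minimizing $x_2-t$. Then $x_2>t$. Take $x_1\in(t,x_2)$ close to $x_2$, so that $\rho=p(x_1,t)$ is less than 1 and close to 1. Use the candidates
$$
A_1=(x_1,a_1),\quad A_2=(x_2,a_2),\quad B_1=(t,t),\quad B_2=(t+\eta,\,3t/4),
$$
where $a_1=x_1-t/2$ and $a_2=\rho a_1+(1-\rho)t/8$. Condition (1) holds when $x_1$ is close enough to $x_2$ and $\eta>0$ is small.

Against $A_2$, candidate $B_1$ cannot win, while $B_2$ can, by minimality. So $B$ prefers $B_2$. Against $A_1$, both winning probabilities tend to $1-\rho>0$ as $\eta\to0$, so $B$ prefers $B_1$ for small $\eta$. Thus $B$ matches.

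By (2), the gain of $A$ from switching to $A_2$ is $(1-\rho)t/8$ against $B_1$. Against $B_2$, it tends to $-(1-\rho)t/8$. Thus $A$ mismatches, a contradiction. Hence $p<1$, and $p>0$ by symmetry. ∎

From now on, let $p$ be continuous with $0<p<1$. Consider candidates $A_i=(x_i,a_i)$ and $B_j=(y_j,b_j)$ with $x_1<x_2$ and $y_1<y_2$. We call $A_1,B_1$ *low* and $A_2,B_2$ *high*. Put
$$
z=a_2+b_2,\qquad \delta=a_1-a_2,\qquad \varepsilon=b_1-b_2.
$$
Let $G_j$ be $A$'s gain from switching from low to high against $B_j$. Let $H_i$ be the corresponding gain of $B$ against $A_i$. By (2),
$$
\begin{aligned}
G_1&=p_{11}\big[\alpha_1(z+\varepsilon-y_1)-\delta\big],& G_2&=p_{12}\big[\alpha_2(z-y_2)-\delta\big],\\
H_1&=q_{11}\big[\gamma_1(z+\delta-x_1)-\varepsilon\big],& H_2&=q_{21}\big[\gamma_2(z-x_2)-\varepsilon\big].
\end{aligned} \tag{3}
$$
Since $r_A+r_B=W$, the following identity holds for all real $z,\delta,\varepsilon$:
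$$
(G_2-G_1)+(H_2-H_1)=\Omega:=W(x_1,y_1)+W(x_2,y_2)-W(x_1,y_2)-W(x_2,y_1). \tag{4}
$$

The choice $\delta=\delta(z)$, $\varepsilon=\varepsilon(z)$ makes $G_1=H_2=0$. Let $G(z)$ and $H(z)$ be the resulting values of $G_2$ and $H_1$. Then
$$
G(z)-H(z)=\Omega, \tag{5}
$$
and (C) says that $G(z)\le0$ for every admissible $z$.

**Lemma 7.** *If $p$ is $2\times2$-stable, then (C) holds.*

*Proof.* We first claim that
$$
G(z)H(z)\le0\quad\text{for every admissible }z. \tag{6}
$$
If this fails, we may increase $z$ slightly and assume $z>z_0$. The triple $(z,\delta(z),\varepsilon(z))$ and all nearby triples then come from games: set $b_1=y_1$, which determines $b_2,a_1,a_2$, and (1) holds.

By (3), the affine map $(\delta,\varepsilon)\mapsto(G_1,H_2)$ is invertible. A small perturbation therefore gives both $G_1$ and $H_2$ the sign opposite to the common sign of $G_2$ and $H_1$. One group then matches and the other mismatches. This proves (6).

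Now suppose that $G(z)>0$ for an admissible $z$. By (6) and (5), we have $H(z)\le0$ and $\Omega>0$.

If $\gamma_1=0$, then $p_{11}=p_{12}$, so $\alpha_2\le\alpha_1$ and $G(z)\le0$. Hence $\gamma_1>0$. If $\alpha_1=0$, then $q_{11}=q_{21}$, so $\gamma_2\le\gamma_1$ and $H(z)>0$. Hence $\alpha_1>0$.

The value $z_0$ is also admissible. If $z_0=x_2$, then $\varepsilon(z_0)=0$ and $H(z_0)>0$, so (5) gives $G(z_0)>0$. If $z_0=y_2$, then $G(z_0)=-p_{12}\delta(z_0)<0$, so (5) gives $H(z_0)<0$. Both cases contradict (6). ∎

### 4.2. Sufficiency

Call a game *positive* if $a<x$ and $b<y$ for all its candidates. The next lemma gives the strategic meaning of (C).

**Lemma 8.** *Assume (C). In a positive $2\times2$ game with $x_1<x_2$ and $y_1<y_2$, suppose that $B$ weakly prefers low against at least one of $A$'s candidates. If $A$ weakly (respectively, strictly) prefers low against $B_1$, then it weakly (respectively, strictly) prefers low against $B_2$. The same holds with the groups exchanged.*

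*Proof.* We are given $G_1\le0$ and $\min\{H_1,H_2\}\le0$. Egoism gives $z>z_0$, and positivity gives $z+\delta+\varepsilon=a_1+b_1<x_1+y_1$.

Suppose first that $H_2\le0$. By (3), $\varepsilon\ge\varepsilon(z)$ and $\delta\ge\delta(z)$, and the latter is strict if $G_1<0$. So $z$ is admissible. Condition (C) gives $\alpha_2(z-y_2)\le\delta(z)\le\delta$, which proves both assertions.

Otherwise $H_1\le0<H_2$. We claim that $G_1\le0$ and $H_1\le0$ together imply $\Omega\le0$. This claim is symmetric in the groups, so in proving it we may assume $z_0=x_2$. From $H_1\le0$ and $z+\delta=a_1+b_2>x_1$, we get $\varepsilon\ge0=\varepsilon(z_0)$. From $G_1\le0$, we get $\delta\ge\alpha_1(x_2-y_1)=\delta(z_0)$. Thus $z_0$ is admissible, and $G(z_0)\le0\le H(z_0)$. The claim follows from (5). Now (4) gives $G_2<G_1\le0$.

Finally, the groups can be exchanged because $q(x,y)=p(y,x)$ and (C) ranges over all quadruples. ∎

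**Lemma 9.** *If (C) holds, then every game has a PSNE.*

*Proof.* A *cycle of size $n\ge2$* is a positive game whose $2n$ candidates are arranged cyclically as
$$
B_0,\ A_0,\ B_1,\ A_1,\ \dots,\ B_{n-1},\ A_{n-1},
$$
with each candidate the unique best response to its predecessor. In this proof, indices denote positions on the cycle, modulo $n$.

Suppose that some game has no PSNE. Decrease the own utilities slightly and generically. The game remains egoistic and still has no PSNE. It becomes positive, and its best responses become unique because $0<p<1$. Following best responses until they repeat, and keeping only the repeating candidates, gives a cycle.

Take a cycle of minimum size, and write $A_i=(x_i,a_i)$ and $B_i=(y_i,b_i)$. Two candidates of one group have different social utilities, since otherwise one of them could not be a unique best response. Label the cycle so that $y_1$ is the smallest of the $y_i$.

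*Step 1: $x_0<x_1$.* Otherwise, $A_1$ and $B_1$ are the low candidates in $\{A_1,A_0\}\times\{B_1,B_0\}$. Group $B$ prefers low against $A_0$, and $A$ strictly prefers low against $B_1$. By Lemma 8, $A$ strictly prefers $A_1$ against $B_0$, a contradiction.

*Step 2: deforming $A_0$.* For $x\in[x_0,x_1]$, define a candidate $A(x)=(x,a(x))$ by
$$
p(x,y_0)\big(a(x)+b_0-y_0\big)=p(x_0,y_0)\big(a_0+b_0-y_0\big).
$$
Thus $A$ is indifferent between $A(x)$ and $A_0$ against $B_0$. The function $a(x)$ is continuous and nonincreasing. Since $A_0$ is strictly better than $A_1$ against $B_0$, we have $a(x_1)>a_1$. Hence $a_1<a(x)\le a_0<x$. By (1), adding $A(x)$ to the game keeps it egoistic and positive.

Consider the set of $x$ for which replacing $A_0$ by $A(x)$ gives a cycle in the same order. It is relatively open and contains $x_0$. It excludes all $x$ near $x_1$, where $A(x)$ is strictly better than $A_1$ against $B_1$. Let $x^*\in(x_0,x_1)$ be the least point outside this set, and replace $A_0$ by $A^*=A(x^*)$.

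By continuity, every candidate is still a best response to its predecessor, but some tie occurs. Only comparisons involving $A^*$ have changed, and $A^*$ is the unique best response to $B_0$. So at least one of the following holds:

- (i) $A^*$ ties with $A_j$ against $B_j$ for some $j\in\{1,\dots,n-1\}$;
- (ii) $B_j$ ties with $B_1$ against $A^*$ for some $j\in\{0,2,\dots,n-1\}$.

*Step 3: excluding two ties.* Suppose that (i) holds with $j=1$. In $\{A^*,A_1\}\times\{B_1,B_2\}$, the low candidates are $A^*$ and $B_1$. Group $A$ is indifferent against $B_1$, and $B$ weakly prefers low against $A^*$. By Lemma 8 with the groups exchanged, $B$ weakly prefers $B_1$ to $B_2$ against $A_1$. This is a contradiction.

Next consider $\{A_0,A^*\}\times\{B_1,B_0\}$, whose low candidates are $A_0$ and $B_1$. Group $A$ is indifferent against $B_0$, and $B$ strictly prefers low against $A_0$. By Lemma 8 with the groups exchanged, $B$ strictly prefers $B_1$ to $B_0$ against $A^*$. So (ii) cannot hold with $j=0$.

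*Step 4: a smaller cycle.* Every tie therefore has $2\le j\le n-1$. If (i) holds, take the least such $j$ and keep only
$$
A^*,\ B_1,\ A_1,\ \dots,\ A_{j-1},\ B_j.
$$
Since $A_j$ is removed, $A^*$ is the unique best response to $B_j$. If (i) does not hold, take $j$ from (ii) and keep only
$$
A^*,\ B_j,\ A_j,\ \dots,\ A_{n-1},\ B_0.
$$
In either list, each candidate is a best response to its cyclic predecessor, and only the response to $A^*$ may fail to be unique. Slightly increase the own utility of the candidate following $A^*$. This makes it the unique response and preserves every strict inequality. We obtain a cycle of size $j$ or $n-j+1$. Both sizes lie between $2$ and $n-1$, contradicting minimality. ∎

*Proof of Theorem 2.* Clearly (a) implies (b). Lemmas 6 and 7 show that (b) implies (c). Proposition 1 and Lemma 9 show that (c) implies (a). ∎

### 4.3. Rules in Ratio Form

**Corollary 1.** *Let $m=2$ and $p(x,y)=w(x)/(w(x)+w(y))$, where $w:I\to(0,\infty)$ is continuous and strictly increasing. Then $p$ is stable if and only if*
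$$
W(x,y)=\frac{x\,w(x)+y\,w(y)}{w(x)+w(y)}
$$
*is nondecreasing in each argument. In particular, $w(x)=e^{\lambda x/\beta}$ with $\lambda>0$ gives a stable rule exactly when $\lambda\le\lambda^*$, where $(\lambda^*-1)e^{\lambda^*}=1$ and $\lambda^*=1.278\ldots$.*

*Proof.* Put $\kappa=w(x_2)/w(x_1)-1>0$. Then $\alpha_j=\kappa q_{2j}$ and $q_{21}\gamma_2=q_{22}-q_{21}$. Using $W(x,y)=x-q(x,y)(x-y)$, we obtain
$$
\alpha_2(z-y_2)-\delta(z)=\kappa\big[q_{22}(x_2-y_2)-q_{21}(x_2-y_1)\big]=\kappa\big[W(x_2,y_1)-W(x_2,y_2)\big].
$$
So monotonicity of $W$ implies (C).

Conversely, suppose that the symmetric function $W$ is not monotone, so $W(x_2,y_1)>W(x_2,y_2)$ for some $x_2$ and $y_1<y_2$. The function $W(x_2,y)$ is at most $x_2$ for $y\le x_2$. For $y\ge x_2$, it is at least $x_2$ and nondecreasing. Hence $y_2<x_2$. As $x_1\uparrow x_2$, we have $\delta(x_2)\to0$, while $\varepsilon(x_2)=0$. So $z=x_2$ becomes admissible, and (C) fails.

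For the exponential weight, it again suffices to consider $y<x$. Put $\tau=\lambda(x-y)/\beta\in(0,\lambda)$. Then $W=x-(\beta/\lambda)\,\tau/(1+e^\tau)$. This is nondecreasing in $y$ exactly when $(\tau-1)e^\tau\le1$ throughout $(0,\lambda)$. ∎

**Remark.** The existence and nonexistence results of [8] for egoistic games follow.

- Softmax is stable because $1<\lambda^*$.
- The natural function is unstable, as is every rule with $w(x)=x^r$ and $r>0$. Indeed, $W(x,y)<x$ for $0<y<x$, whereas $W(x,y)\to x$ as $y\to0$.
- The linear function $p=\frac12+\frac{x-y}{2\beta}$ has $\alpha_j=(x_2-x_1)/(\beta+x_1-y_j)$. An admissible $z$ is less than $\beta+x_1$, so $(z-y)/(\beta+x_1-y)$ decreases in $y$. This gives (C).

## 5. Price of Anarchy

Following [9], a monotone WP function is *cross-monotone* if a group that raises its social utility and its winning probability never raises another group's winning probability. It is *order-preserving* if a nominee of higher social utility is always at least as likely to win. Every constant map $\pi$ with $\pi_1\ge\dots\ge\pi_m$ has both properties.

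**Theorem 3.**

*(a) For $m\ge3$ and every stable, regular, monotone WP function, the supremum of the PoA over all games is exactly $m$. The lower bound holds even for games with a unique PSNE.*

*(b) Under the cross-monotone, order-preserving rule $\pi_j=(\sqrt j-\sqrt{j-1})/\sqrt m$, every game that has a PSNE has PoA at most $m/2+\sqrt m$. This is less than $m$ for $m\ge5$.*

*Proof.* (a) By Theorem 1, the function is a top-$k$ lottery. The upper bound is a case of the bound in [9], and we include the short argument.

Let $\mathbf s$ be a PSNE, and let $c$ be a candidate of group $i$ whose social utility exceeds that of every nominee. Nominating $c$ would put it on the shortlist. If it displaced another group's nominee, the deviation would be profitable by egoism. So it replaces $s_i$, and $u_i(c)\le u_i(s_i)$. Egoism now gives
$$
u(c)\le\sum_j u_j(s_j)\le\sum_j u(s_j)\le m\,SW(\mathbf s).
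$$
The bound $u(c)\le\sum_j u(s_j)$ is immediate for all other candidates. Hence the PoA is at most $m$.

For the lower bound, put $t=\beta/m$ and give every group a selfish candidate of social utility $t$. Give each of groups $1,\dots,k$ a second candidate, worth $t-\eta$ to its own group and $t-2\eta$ to every other group. For small $\eta>0$, the game is egoistic, and groups $1,\dots,k$ are always shortlisted. Their selfish candidates are strictly dominant, so the unique PSNE has welfare $t$. The optimum is $mt-(2m-1)\eta$.

(b) Let $\mathbf s$ be a PSNE with sorted social utilities $\mathbf v$, and put $S=SW(\mathbf s)$. The $\pi_j$ are decreasing, and $\pi_1+\dots+\pi_n=\sqrt{n/m}$. Chebyshev's sum inequality therefore gives
$$
v_1+\dots+v_n\le\sqrt{nm}\,S\qquad(0\le n\le m). \tag{7}
$$

Call a candidate *strong* if its social utility exceeds $v_1$. Let $L$ be the set of groups that have a strong candidate, and put $\ell=|L|$. If group $i\in L$ deviated to a strong candidate $c$, it would win with probability $1/\sqrt m$. Since utilities are nonnegative, $u_i(c)\le\sqrt m\,r_i(\mathbf s)$.

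By egoism, this inequality holds for every $i\in L$ and every strong candidate $c$, whichever group $c$ belongs to. For $i\notin L$, egoism gives $u_i(c)<u(s_i)$. Summing over groups and using (7), every strong candidate satisfies
$$
u(c)\le\sqrt m\,S+\sqrt{m(m-\ell)}\,S.
$$
Every other candidate has social utility at most $v_1\le\sqrt m\,S$.

Any profile contains at most $\ell$ strong nominees, and they win with total probability at most $\sqrt{\ell/m}$. Its welfare is therefore at most
$$
\sqrt m\,S+\sqrt{\ell(m-\ell)}\,S\le\big(\sqrt m+m/2\big)S. \qquad ∎
$$

**Remark.** By Theorem 1, the rule in part (b) is not stable for $m\ge3$. Within our class, no rule for three or more groups can both guarantee a PSNE and improve on the bound $m$.

## 6. Conclusions and Future Work

We have characterized the stable regular monotone WP functions for every number of groups. With two groups, odds may respond gradually to merit, within the limit set by (C). With three or more, only uniform lotteries over a shortlist of fixed size are stable. Thus the instability found in [9] for two rules is shared by all but $m$ rules of the class.

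Theorem 1 does need regularity. If groups may be treated asymmetrically, every fixed lottery over the groups is stable. If jumps at a fixed threshold are allowed, one can draw uniformly among the nominees above the threshold, or among all nominees if none is above it. This rule is stable too. When at least two groups can clear the threshold, each of them nominates its favorite candidate that does. Otherwise, all groups but at most one have a dominant strategy.

A characterization without regularity remains open. It also remains open how small the worst-case PoA of a regular monotone rule can be when existence of a PSNE is not required.
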